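\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\phi}{\varphi}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{The prediction error of nonlinear principal component regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least squares regression on polynomials in the empirical principal components of a Hilbert space-valued covariate. We prove an oracle inequality, valid for every regression function and every noise level, that compares this method with regression on the population components. No spectral gaps are needed, and both steps use the same sample. As a consequence, holomorphic operators can be learned at the minimax rate of the problem with known covariance, up to an arbitrarily small loss in the exponent. Without noise, this rate can be much faster than $1/n$.
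\end{abstract}

\section{Introduction}
\subsection{Model}
Let $\HH$ and $\KK$ be separable real Hilbert spaces, with $\HH$ infinite-dimensional. The data are $n$ independent copies $(Y_i,X_i)$ of a pair $(Y,X)$ in $\KK\times\HH$ with
\begin{equation}\label{EqModel}
Y=F(X)+\epsilon,\qquad \E(\epsilon|X)=0,\qquad \E(\|\epsilon\|^2|X)\le\sigma^2 .
\end{equation}
Here $X$ is centered, $\E\|X\|^2<\infty$, and $F\in L^2(\PP^X;\KK)$ is unknown. The case $\sigma=0$ is allowed.

For $\KK=\mathbb R$, this is nonlinear regression with a functional covariate. If $\KK$ is a function space, it is the basic model of operator learning. A standard method in both areas is to apply principal component analysis (PCA) to the $X_i$ and then to fit a nonlinear function of the scores. Examples are the functional quadratic regression of Yao and M\"uller \cite{YM10} and the PCA-Net of Bhattacharya et al.\ \cite{BHKS21}.

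For linear $F$, Wahl \cite{W18} showed that principal component regression (PCR) does essentially as well as an oracle that knows the population components. We ask whether this is special to linear functions. There are reasons to think so. Under polynomial eigenvalue decay, the $j$th eigenvector cannot be estimated with squared error below the order $\min(1,j^2/n)$, see \cite{W22}. A polynomial with few terms in the population scores has a great many terms in the empirical scores. Moreover, without noise the oracle can reach an accuracy far below $1/n$.

We show that the oracle property nevertheless holds for \emph{hierarchical} sets of monomials. These are the sets that are closed under deleting a factor and under replacing a component by an earlier one. The main result is Theorem \ref{ThmMain}. For Gaussian or uniform scores, it has two consequences.
\begin{itemize}
\item Let $V_\Lambda$ be spanned by a hierarchical set $\Lambda$ of at most $n^{1-\gamma}$ monomials of degree $o(\log n)$ in the population scores, where $\gamma>0$. For every $F$, regression on a slightly larger set of monomials in the empirical scores has, up to a truncation term, mean squared prediction error at most
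\[
C\min_{Q\in V_\Lambda\otimes\KK}\|F-Q\|_{L^2}^2+n^{o(1)}\big(\sigma^2+\|F\|_{L^2}^2\big)\frac{|\Lambda|}{n}
\]
(Corollary \ref{CorAllF}).
\item For standard classes of holomorphic operators, in which the influence of the $j$th score decays like $j^{-a}$, polynomial PCR attains the rate
\[
(\sigma^2/n)^{(2a-1)/(2a)}+n^{-(2a-1)}
\]
up to an arbitrarily small power of $n$, for a range of $a$ that covers the elliptic model problem. No estimator can improve on this rate, even if the covariance is known (Theorem \ref{ThmHol}).
\end{itemize}

The linear theory goes back to work such as Hall and Horowitz \cite{HH07}. It has been sharpened since \cite{W18} by Hucker and Wahl \cite{HW23}, Green and Romanov \cite{GR24} and Kim et al.\ \cite{KFBLW26}. For holomorphic operators, optimal rates are known when the input coordinates are given in advance, see Adcock, Dexter and Moraga \cite{ADM24} and Hoang, Wang and Zech \cite{HWZ26}. They build on the approximation theory in \cite{CDS11,CCS15}. In the analyses of PCA-Net by Bhattacharya et al.\ \cite{BHKS21} and Lanthaler \cite{L23}, empirical PCA contributes an additive term of order $\sqrt{d/n}$ for $d$ components. The bounds in \cite{RW20,MW20} reduce this term, but the reconstruction error alone does not tell us how many monomials in the estimated scores are needed. The estimator closest to ours is that of Adcock, Griebel and Maier \cite{AGM26}, who combine empirical PCA with weighted least squares on Hermite polynomials. They treat Gaussian Sobolev classes, where the optimal rates are slower than any power of $n$. For other polynomial and kernel methods, see \cite{HP23,JKMP25,AHRS26}. We are not aware of an earlier oracle inequality of the above kind, or of optimal rates for holomorphic operators with an encoder obtained by empirical PCA.

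\subsubsection*{Further notation}
The operator norm is $\|\cdot\|_\infty$. For a function $q$ on $\HH$, we set $\|q\|_{L^2}^2=\E\|q(X)\|^2$ and $\|q\|_n^2=n^{-1}\sum_i\|q(X_i)\|^2$. If $V$ is a space of real functions, then $V\otimes\KK$ consists of their linear combinations with coefficients in $\KK$. We fix a number $A\ge1$ and assume $n\ge3$. Unless stated otherwise, $c,C>0$ depend only on $A$ and on the constants in Assumptions \ref{AssSG} and \ref{AssEV}, and their values may differ between occurrences.

\subsection{Principal component analysis}
Let $\Sigma=\E X\otimes X$ have eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and orthonormal eigenbasis $u_1,u_2,\dots$, with ties resolved arbitrarily. Let $U_d=\operatorname{span}(u_1,\dots,u_d)$. We write $P_{\le d}$ for the orthogonal projection onto $U_d$, $P_{>d}=I-P_{\le d}$, and $P_J$ for the projection onto $\operatorname{span}(u_j:j\in J)$. A hat marks the corresponding objects for $\hat\Sigma=n^{-1}\sum_iX_i\otimes X_i$. The standardised population scores are the linear functions $\xi_j=\lambda_j^{-1/2}\langle u_j,\cdot\rangle$, which we regard as random variables under $\PP^X$.

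\begin{assumption}\label{AssSG}
For all $g\in\HH$, $\|\langle g,X\rangle\|_{\psi_2}\le C_{\psi_2}\|\Sigma^{1/2}g\|$. No $\xi_j$ has finite support.
\end{assumption}

\begin{assumption}\label{AssEV}
There are $\alpha>1$ and $C_{ev}\ge1$ such that $\lambda_k\le C_{ev}(j/k)^\alpha\lambda_j$ for all $j\le k$.
\end{assumption}

Assumption \ref{AssEV} covers exponential decay and $\lambda_j\asymp j^{-\alpha}$. It allows multiplicities proportional to $j$. We put $\kappa_0=\lceil(8C_{ev})^{1/\alpha}\rceil$ and $\kappa=2\kappa_0$, so that $\lambda_d\le\lambda_j/8$ whenever $d\ge\kappa_0j$.

\subsection{Polynomial principal component regression}
We index monomials by finite sequences $\nu=(\nu_1\ge\dots\ge\nu_k)$ of positive integers, where $k=\deg\nu\ge0$. The empty sequence $\emptyset$ stands for the constant $1$. An unordered tuple is identified with its decreasing rearrangement. Let $m_j(\nu)$ be the number of entries equal to $j$. We write $\mu\le\nu$ if $\mu_i\le\nu_i$ for all $i$, after padding with zeros, and $\mu\mid\nu$ if $m_j(\mu)\le m_j(\nu)$ for all $j$. The second relation implies the first.

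A finite non-empty set $\Lambda$ of indices is \emph{hierarchical} if $\mu\le\nu\in\Lambda$ implies $\mu\in\Lambda$. (In commutative algebra such sets appear as strongly stable order ideals.) Let $\deg\Lambda$ be the largest degree and $d(\Lambda)$ the largest entry in $\Lambda$, and set
\[
V_\Lambda=\operatorname{span}\Big(\prod_i\langle u_{\nu_i},\cdot\rangle:\nu\in\Lambda\Big),\qquad
\hat V_\Lambda=\operatorname{span}\Big(\prod_i\langle \hat u_{\nu_i},\cdot\rangle:\nu\in\Lambda\Big).
\]
The point of the definition is that these spaces depend only on the nested subspaces, and not on the individual eigenvectors:
\begin{equation}\label{EqFlag}
(j_1,\dots,j_k)\in\Lambda,\quad g_i\in\hat U_{j_i}\quad\Longrightarrow\quad\prod_i\langle g_i,\cdot\rangle\in\hat V_\Lambda,
\end{equation}
and likewise without hats. For a hierarchical set $\Gamma$, the polynomial PCR estimator is
\[
\hat F_\Gamma\in\argmin_{q\in\hat V_\Gamma\otimes\KK}\ \sum_{i=1}^n\|Y_i-q(X_i)\|^2 .
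\]
The choice $\Gamma=\{\emptyset,(1),\dots,(d)\}$ gives ordinary PCR with an intercept. For bounds in expectation we use $\tilde F_\Gamma=\pi_M\circ\hat F_\Gamma$, where $\pi_M$ is the metric projection onto the centered ball of radius $M$ in $\KK$. The truncation gives rise to the remainder
\[
R=\E(\|F(X)\|-M)_+^2+M^2n^{-A}.
\]

\subsection{The oracle estimator}
The oracle estimator $\tilde F^{oracle}_\Lambda$ is defined in the same way, with $V_\Lambda$ in place of $\hat V_\Lambda$. Its stability is measured by a constant that we now introduce. Let $p_{j,0}=1$, $p_{j,1}(t)=t$, $p_{j,2},\dots$ be the orthonormal polynomials of the law of $\xi_j$, and put
\[
\phi_\nu=\prod_jp_{j,m_j(\nu)}(\xi_j),\qquad
\Phi_\nu^2=\sum_{\mu\mid\nu}\phi_\mu^2=\prod_j\sum_{r\le m_j(\nu)}p_{j,r}(\xi_j)^2 .
\]
The $\phi_\nu$, $\nu\in\Lambda$, form a basis of $V_\Lambda$. For $Q=\sum_\nu Q_\nu\phi_\nu$, let $\|Q\|_\otimes^2=\sum_\nu\|Q_\nu\|^2$. This is the squared $L^2$ norm under the product of the laws of the $\xi_j$. We call $K\ge\log n$ \emph{admissible} for $\Lambda$ if
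\begin{itemize}
\item[(K1)] $\deg\Lambda\le K$, and $\E p'(\xi_j)^2\le K^2\E p(\xi_j)^2$ for all $j$ and all polynomials $p$ of degree at most $\deg\Lambda$;
\item[(K2)] $\E\Phi_\nu^2\one(\Phi_\nu>K)\le n^{-A-2}$ for all $\nu\in\Lambda$;
\item[(K3)] $\|Q\|_\otimes\le K\|Q\|_{L^2}$ for all $Q\in V_\Lambda$.
\end{itemize}
These conditions involve only the population scores. Independent scores satisfy (K3) automatically, but independence is not required. In our applications $K=n^{o(1)}$.

If $K^{10}|\Lambda|\le cn$, the usual analysis of random design least squares (see Cohen, Davenport and Leviatan \cite{CDL13}) gives
\begin{equation}\label{EqOracle}
\E\|\tilde F^{oracle}_\Lambda-F\|_{L^2}^2\le C\Big(\min_{Q\in V_\Lambda\otimes\KK}\|F-Q\|_{L^2}^2+\frac{\sigma^2|\Lambda|}{n}+R\Big).
\end{equation}
This bound is our benchmark. It is not used in the proofs.

\section{Analysis of the prediction error}
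\subsection{The setting}
Since eigenvalues may be tied, $U_j$ can only be located up to a constant factor in $j$. We therefore need dilations of index sets. For hierarchical $\Lambda$, let
\[
\kappa\Lambda=\{\mu:\mu\le(\kappa\nu_1,\kappa\nu_2,\dots)\text{ for some }\nu\in\Lambda\}.
\]
Conversely, for $s\ge0$, let $\Gamma_s$ be the set of all $\nu=(\nu_1,\dots,\nu_k)$ such that
\[
(\kappa2^{l_1}\nu_1,\dots,\kappa2^{l_k}\nu_k)\in\Gamma\quad\text{for all integers }l_i\ge0\text{ with }l_1+\dots+l_k\le s .
\]
All these sets are hierarchical, $\Gamma\supseteq\Gamma_0\supseteq\Gamma_1\supseteq\cdots$, and $\Lambda\subseteq(\kappa\Lambda)_0$. The \emph{depth} of $\nu\in\Gamma_0$ is $h(\nu)=\sup\{s:\nu\in\Gamma_s\}$. In particular, $h(\emptyset)=\infty$.

Given a non-empty $\nu\in\Gamma_s$, replace $\nu_1$ by any $j$ with $2^s(\nu_1-1)<j\le2^s\nu_1$. This produces $2^s$ elements of $\Gamma$, and different $\nu$ produce different elements. Hence
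\begin{equation}\label{EqCount}
2^s|\Gamma_s|\le2|\Gamma|\qquad\text{if }\Gamma_s\ne\{\emptyset\}.
\end{equation}

Throughout this section, Assumptions \ref{AssSG} and \ref{AssEV} hold, $\Gamma\neq\{\emptyset\}$ is hierarchical, $K$ is admissible for $\kappa\Gamma$, and
\begin{equation}\label{EqSize}
K^{10}|\kappa\Gamma|\le cn
\end{equation}
with $c$ sufficiently small. In particular, $n$ and $K$ are large. Let $D=\kappa d(\Gamma)\le|\kappa\Gamma|$. For $d\le D$, put
\[
\Sigma_d=\Sigma+\lambda_dI,\qquad\|g\|_{(d)}=\|\Sigma_d^{1/2}g\|,\qquad\delta_d=K\sqrt{d/n}\le1/4 .
\]
Let $G$ be the set of all $x\in\HH$ such that $\|\Sigma_d^{-1/2}x\|\le K\sqrt d$ for all $d\le D$ and $\Phi_\nu(x)\le K$ for all $\nu\in\kappa\Gamma$. We write $\|q\|_G=\|q\one_G\|_{L^2}$. Let $\mathcal E$ be the event on which
\begin{itemize}
\item[(E1)] $\|\Sigma_d^{-1/2}(\hat\Sigma-\Sigma)\Sigma_d^{-1/2}\|_\infty\le\delta_d$ for all $d\le D$;
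\item[(E2)] $X_1,\dots,X_n\in G$;
\item[(E3)] $\|Q\|_n\ge\|Q\|_{L^2}/2$ for all $Q\in V_{\kappa\Gamma}$.
\end{itemize}
The following lemma is proved in Appendix \ref{AppEvent} by standard concentration inequalities.

\begin{lemma}\label{LemEvent}
We have $\PP(X\notin G)\le2n^{-A-1}$ and $\PP(\mathcal E^c)\le4n^{-A}$.
\end{lemma}

Until Section \ref{SecMain} we work on $\mathcal E$, and the arguments are deterministic. This is why no sample splitting is needed. The symbol $\|\cdot\|_*$ stands for either $\|\cdot\|_G$ or $\|\cdot\|_n$. By (E1) and the min-max principle, for $d\le D$,
\begin{equation}\label{EqEquiv}
\tfrac34\Sigma_d\le\hat\Sigma+\lambda_dI\le\tfrac54\Sigma_d,\qquad\tfrac12\lambda_d\le\hat\lambda_d\le\tfrac32\lambda_d .
\end{equation}
Together with the definition of $G$, this gives, for all $g\in\HH$ and $d\le D$,
\begin{equation}\label{EqLinForms}
\|\langle g,\cdot\rangle\|_*\le2\|g\|_{(d)},\qquad\sup_G|\langle g,\cdot\rangle|\le K\sqrt d\,\|g\|_{(d)} .
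\end{equation}

\subsection{Comparing empirical and population subspaces}
The next lemma is all that we need from perturbation theory. It combines the Sylvester equation argument of Davis and Kahan \cite{DK70} with relative bounds of the type used in \cite{RW20,HW23}.

\begin{lemma}\label{LemLeak}
Let $\kappa_0j\le d\le D$. Then
\begin{align}
\|\hat P_{>d}g\|_{(d)}&\le C\delta_d\frac{\lambda_d}{\lambda_j}\|\Sigma^{1/2}g\|\qquad\text{for all }g\in U_j,\label{EqLeak1}\\
\|P_{>d}\hat P_{\le j}\|_\infty&\le C\delta_d .\label{EqLeak2}
\end{align}
\end{lemma}

\begin{proof}
Let $\Delta=\hat\Sigma-\Sigma$. By \eqref{EqEquiv}, $\|\Sigma_d^{1/2}\hat P_{>d}\|_\infty\le2\lambda_d^{1/2}$. For $g\in U_j$ and $g'=\Sigma^{-1}g\in U_j$, we have
\[
\hat P_{>d}g=\hat\Sigma\hat P_{>d}g'-\hat P_{>d}\Delta g' .
\]
Let $\beta$ be the supremum of $\|\hat P_{>d}g\|$ over $g\in U_j$ with $\|\Sigma^{1/2}g\|\le1$. For such $g$, we have $\|\Sigma^{1/2}g'\|\le1/\lambda_j$ and $\|g'\|_{(d)}\le\sqrt2/\lambda_j$. Thus (E1) gives
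\[
\beta\le\frac{\hat\lambda_d}{\lambda_j}\beta+2\lambda_d^{1/2}\delta_d\frac{\sqrt2}{\lambda_j}.
\]
Since $\hat\lambda_d/\lambda_j\le1/4$ and $\|\hat P_{>d}g\|_{(d)}\le2\lambda_d^{1/2}\|\hat P_{>d}g\|$, we obtain \eqref{EqLeak1}.

For $g\in\hat U_j$ and $g'=\hat\Sigma^{-1}g\in\hat U_j$, we have $P_{>d}g=\Sigma P_{>d}g'+P_{>d}\Delta g'$. If $\|g\|\le1$, then \eqref{EqEquiv} gives $\|g'\|\le2/\lambda_j$ and $\|g'\|_{(d)}\le C\lambda_j^{-1/2}$. Hence $\beta'=\|P_{>d}\hat P_{\le j}\|_\infty$ satisfies $\beta'\le\beta'/4+C\delta_d(\lambda_d/\lambda_j)^{1/2}$, and \eqref{EqLeak2} follows.
\end{proof}

\subsection{A substitution inequality}
Let $T$ be a linear map from $U_{d(\Lambda)}$ into the complexification of $\HH$, and extend $\langle\cdot,\cdot\rangle$ bilinearly. For $Q\in V_\Lambda$, let $Q^T$ be the polynomial obtained by replacing each $\langle u_j,\cdot\rangle$ by $\langle Tu_j,\cdot\rangle$.

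If each of $d$ scores is perturbed by $\sqrt{d/n}$, a Lipschitz bound suggests a squared error of order $d^2/n$. This is useless when $d$ is close to $n$. The following lemma replaces $d^2$ by the number of monomials.

\begin{lemma}\label{LemSub}
Let $\Lambda\subseteq\kappa\Gamma$ be hierarchical. Suppose that for all $d\le d(\Lambda)$ and all $g\in U_d$ with $\|\Sigma^{1/2}g\|\le1$,
\begin{equation}\label{EqSubCond}
\|\langle Tg-g,\cdot\rangle\|_*\le\beta\sqrt d,\qquad\sup_G|\langle Tg-g,\cdot\rangle|\le\frac{d}{K^2\sqrt{2|\Lambda|}} .
\end{equation}
Then $\|Q^T-Q\|_*\le2eK^3\beta\sqrt{|\Lambda|}\,\|Q\|_\otimes$ for all $Q\in V_\Lambda$.
\end{lemma}

\begin{proof}
We view polynomials as functions of the scores. Then $Q^T=Q(\xi+\zeta)$ with $\zeta_j=\lambda_j^{-1/2}\langle Tu_j-u_j,\cdot\rangle$.

For $\mu\in\Lambda$, consider those $j$ for which $\mu$ with an additional entry $j$ belongs to $\Lambda$. They form an interval $\{1,\dots,d_\mu\}$, possibly empty. Each $\nu\in\Lambda$ arises from at most $\deg\nu$ pairs $(\mu,j)$, so
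\begin{equation}\label{EqSumD}
\sum_{\mu\in\Lambda}d_\mu\le K|\Lambda| .
\end{equation}
If an element of $\Lambda$ has the two entries $i$ and $j$, then $\Lambda$ contains all pairs $(i',j')$ with $i'\le i$ and $j'\le j$. At least $ij/2$ of these are distinct. Therefore
\begin{equation}\label{EqPairs}
\mu_2\le\sqrt{2|\Lambda|},\qquad\mu_1d_\mu\le2|\Lambda|\qquad\text{for all }\mu\in\Lambda .
\end{equation}

Write $\partial_jQ=\sum_\mu c_{\mu j}\phi_\mu$ and $c_\mu=(c_{\mu j})_j$. Every $\mu$ occurring in $\partial_j\phi_\nu$ is obtained from $\nu$ by deleting at least one entry $j$. Hence $c_{\mu j}=0$ unless $\mu\in\Lambda$ and $j\le d_\mu$. Applying (K1) in the $j$th variable gives
\begin{equation}\label{EqSumC}
\sum_\mu\|c_\mu\|^2=\sum_j\|\partial_jQ\|_\otimes^2\le K^2\sum_j\sum_{\nu:m_j(\nu)>0}Q_\nu^2\le K^3\|Q\|_\otimes^2 .
\end{equation}
With $Z_\mu=\sum_{j\le d_\mu}c_{\mu j}\zeta_j$, we have
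\begin{equation}\label{EqTaylor}
Q^T-Q=\sum_{\mu\in\Lambda}Z_\mu\int_0^1\phi_\mu(\xi+t\zeta)\,dt .
\end{equation}

We now bound the integrand on $G$. By (K1) and Taylor's formula, translation by $z\in\mathbb C$ has norm at most $e^{K|z|}$ on the polynomials of degree at most $m\le\deg\Lambda$ in $L^2(\PP^{\xi_j})$. By the Cauchy-Schwarz inequality,
\[
|p_{j,m}(y+z)|\le e^{K|z|}\Big(\sum_{r\le m}p_{j,r}(y)^2\Big)^{1/2}.
\]
We use this for the entries $j\le\sqrt{2|\Lambda|}$ of $\mu$. There are at most $K$ of them, and $|\zeta_j|\le K^{-2}$ on $G$ by \eqref{EqSubCond}. By \eqref{EqPairs}, the only possible larger entry is $\mu_1$, and it then has multiplicity one. For this entry we use $|y+z|\le(1+|z|)(1+y^2)^{1/2}$. With the convention $\zeta_0=0$, we obtain on $G$
\[
|\phi_\mu(\xi+t\zeta)|\le e(1+|\zeta_{\mu_1}|)\Phi_\mu\le eK(1+|\zeta_{\mu_1}|).
\]
Next, \eqref{EqSubCond} and \eqref{EqPairs} give $\|Z_\mu\|_*\le\beta\sqrt{d_\mu}\|c_\mu\|$ and
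\[
\|\zeta_{\mu_1}Z_\mu\|_*\le\|\zeta_{\mu_1}\|_*\sup_G|Z_\mu|\le\beta\sqrt{\mu_1}\,\frac{d_\mu\|c_\mu\|}{\sqrt{2|\Lambda|}}\le\beta\sqrt{d_\mu}\|c_\mu\| .
\]
Both measures behind $\|\cdot\|_*$ are carried by $G$. So \eqref{EqTaylor} yields $\|Q^T-Q\|_*\le2eK\beta\sum_\mu\sqrt{d_\mu}\|c_\mu\|$. The Cauchy-Schwarz inequality, \eqref{EqSumD} and \eqref{EqSumC} complete the proof.
\end{proof}

\subsection{Analysis of the bias}
A single substitution gives a squared error of order $|\Gamma|/n$ at best, which is too large when $\sigma$ is small. To do better, we split each $u_j$ into pieces according to how far down the empirical spectrum they lie, and mark the $l$th piece with $z^l$. Cauchy's estimate then controls all terms of a polynomial that fall outside $\hat V_\Gamma$ at once.

As in the variance bound of \cite{W18}, we group the components into blocks. Let $J_b=\{j:2^{b-1}<j\le2^b\}$ for $b\ge0$.

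\begin{proposition}\label{PropBias}
On $\mathcal E$, there is a linear map $Q\mapsto\hat Q$ from $V_{\Gamma_0}$ to $\hat V_\Gamma$ such that, for both choices of $\|\cdot\|_*$,
\[
\|\hat Q-Q\|_*^2\le CK^{11}\frac{|\Gamma|}{n}\sum_{\nu\in\Gamma_0}4^{-\alpha h(\nu)}Q_\nu^2 .
\]
\end{proposition}

\begin{proof}
Fix $s$ with $\Gamma_s\ne\{\emptyset\}$. By \eqref{EqCount} and $K\ge\log n$, we have $s+1\le3K$. Let $\varrho=2^{\alpha-1/2}$. On $U_{d(\Gamma_s)}$, define
\[
E_l=\sum_{b\ge0}\hat P_{>\kappa_02^{b+l}}P_{J_b}\quad(0\le l\le s),\qquad T_z=I+(z-1)\sum_{l=0}^sz^lE_l\quad(z\in\mathbb C).
\]
Let $d\le d(\Gamma_s)$ and $g\in U_d$ with $\|\Sigma^{1/2}g\|\le1$. Only blocks with $2^b<2d$ contribute to $E_lg$. For these, $d'=\kappa_02^{b+l}\le\kappa2^sd(\Gamma_s)\le D$. By \eqref{EqLeak1} and Assumption \ref{AssEV},
\[
\|\hat P_{>d'}P_{J_b}g\|_{(d')}\le CK\sqrt{2^{b+l}/n}\;2^{-\alpha l}.
\]
Applying \eqref{EqLinForms} with $d'$ and summing over $b$, we get
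\[
\|\langle E_lg,\cdot\rangle\|_*\le CK\sqrt{d/n}\,\varrho^{-l},\qquad\sup_G|\langle E_lg,\cdot\rangle|\le CK^2d\sqrt{2^l/n}\,\varrho^{-l}.
\]
Hence, for $|z|=\varrho$,
\[
\|\langle T_zg-g,\cdot\rangle\|_*\le CK^2\sqrt{d/n},\qquad\sup_G|\langle T_zg-g,\cdot\rangle|\le CK^2d\sqrt{2^s/n}.
\]
By \eqref{EqCount} and \eqref{EqSize}, condition \eqref{EqSubCond} holds with $\Lambda=\Gamma_s$ and $\beta=CK^2/\sqrt n$. Thus, for $Q\in V_{\Gamma_s}$,
\begin{equation}\label{EqCircle}
\max_{|z|=\varrho}\|Q^{T_z}-Q\|_*\le CK^5\sqrt{|\Gamma_s|/n}\,\|Q\|_\otimes .
\end{equation}

Now $Q^{T_z}=\sum_{r\ge0}z^rq_r$ is a polynomial in $z$. Its coefficients $q_r$ are real polynomials on $\HH$ that depend linearly on $Q$. Since $T_1=I$, we have $Q=\sum_rq_r$. By Cauchy's estimate, $\|q_r\|_*$ is at most $\varrho^{-r}$ times the left-hand side of \eqref{EqCircle} for every $r\ge1$. Using \eqref{EqCount} again, we obtain
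\begin{equation}\label{EqTail}
\Big\|Q-\sum_{r\le s}q_r\Big\|_*\le CK^5\varrho^{-s}\sqrt{|\Gamma_s|/n}\,\|Q\|_\otimes\le CK^52^{-\alpha s}\sqrt{|\Gamma|/n}\,\|Q\|_\otimes .
\end{equation}

We claim that $q_r\in\hat V_\Gamma$ for $r\le s$. Indeed,
\[
T_z=(I-E_0)+\sum_{l=1}^sz^l(E_{l-1}-E_l)+z^{s+1}E_s .
\]
For $j\in J_b$ and $l\le s$, the coefficient of $z^l$ in $T_zu_j$ therefore lies in $\hat U_{\kappa_02^{b+l}}\subseteq\hat U_{\kappa2^lj}$. So for $\nu\in\Gamma_s$ and $r\le s$, the coefficient of $z^r$ in $\prod_i\langle T_zu_{\nu_i},\cdot\rangle$ is a sum of products $\prod_i\langle g_i,\cdot\rangle$ with $g_i\in\hat U_{\kappa2^{l_i}\nu_i}$ and $\sum_il_i=r$. These products belong to $\hat V_\Gamma$ by \eqref{EqFlag} and the definition of $\Gamma_s$.

Finally, let $Q\in V_{\Gamma_0}$. Keep its constant term, and approximate each part $\sum_{h(\nu)=s}Q_\nu\phi_\nu$ as in \eqref{EqTail}. There are at most $3K$ such parts, so the result follows from the Cauchy-Schwarz inequality.
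\end{proof}

\subsection{Analysis of the variance}
The space $\hat V_\Gamma$ depends on the design, so (E3) does not apply to it. We show that it lies in the image of the fixed space $V_{\kappa\Gamma}$ under a substitution close to the identity.

\begin{proposition}\label{PropStable}
On $\mathcal E$, we have $\|q\|_G\le5\|q\|_n$ for all $q\in\hat V_\Gamma$.
\end{proposition}

\begin{proof}
Let $W=\sum_bW_b$ with $W_b=P_{>\kappa_02^b}\hat P_{J_b}$, where the sum runs over all $b\ge0$ with $2^{b-1}<d(\Gamma)$. For these $b$, we have $\kappa_02^b\le D$. Fix $d\le D$. By \eqref{EqLeak2} and \eqref{EqEquiv}, every $g\in\HH$ satisfies
\begin{equation}\label{EqWb}
\|W_bg\|_{(d)}\le C\delta_{2^b}(\lambda_{2^b}+\lambda_d)^{1/2}\|\hat P_{J_b}g\|\le C\delta_{2^b}\|g\|_{(d)} .
\end{equation}
Summing over $b$ and using \eqref{EqSize} gives $\|Wg\|_{(d)}\le C\delta_D\|g\|_{(d)}\le\|g\|_{(d)}/2$. Hence $T=(I-W)^{-1}$ exists and has norm at most $2$ with respect to each $\|\cdot\|_{(d)}$.

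Now let $g\in U_d$ with $\|\Sigma^{1/2}g\|\le1$, so that $\|g\|_{(d)}\le\sqrt2$. By \eqref{EqWb}, the blocks with $2^{b-1}<\kappa_0d$ contribute at most $C\delta_d$ to $\|Wg\|_{(d)}$. For the other blocks, we apply \eqref{EqLeak1} to the pair $(d,2^{b-1})$ and use $\|\cdot\|\le\lambda_{2^{b-1}}^{-1/2}\|\cdot\|_{(2^{b-1})}$. This gives
\[
\lambda_d^{1/2}\|\hat P_{J_b}g\|\le C(\lambda_{2^{b-1}}/\lambda_d)^{1/2}\le C(d/2^b)^{\alpha/2}.
\]
The first inequality in \eqref{EqWb} then yields $\|W_bg\|_{(d)}\le C\delta_d(d/2^b)^{(\alpha-1)/2}$, which is summable since $\alpha>1$. Consequently,
\[
\|Tg-g\|_{(d)}=\|TWg\|_{(d)}\le C\delta_d .
\]
By \eqref{EqLinForms} and \eqref{EqSize}, condition \eqref{EqSubCond} holds with $\Lambda=\kappa\Gamma$ and $\beta=CK/\sqrt n$. Lemma \ref{LemSub}, (K3) and \eqref{EqSize} give, for all $Q\in V_{\kappa\Gamma}$,
\begin{equation}\label{EqNearId}
\|Q^T-Q\|_*\le CK^5\sqrt{|\kappa\Gamma|/n}\,\|Q\|_{L^2}\le\tfrac14\|Q\|_{L^2}.
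\end{equation}

For $j\le d(\Gamma)$ and $j\in J_b$, we have $(I-W)\hat u_j=P_{\le\kappa_02^b}\hat u_j\in U_{\kappa j}$. In other words, $\hat u_j\in TU_{\kappa j}$. By \eqref{EqFlag} without hats, every $q\in\hat V_\Gamma$ is therefore of the form $Q^T$ with $Q\in V_{\kappa\Gamma}$. From \eqref{EqNearId} and (E3), we get $\|q\|_G\le\frac54\|Q\|_{L^2}$ and $\|q\|_n\ge\frac14\|Q\|_{L^2}$.
\end{proof}

\subsection{The oracle inequality}\label{SecMain}
The two propositions lead to our main result.

\begin{thm}\label{ThmMain}
Suppose that Assumptions \ref{AssSG} and \ref{AssEV} hold. There are $c,C>0$, depending only on $C_{\psi_2}$, $C_{ev}$, $\alpha$ and $A$, with the following property. Let $\Gamma\neq\{\emptyset\}$ be hierarchical, let $K$ be admissible for $\kappa\Gamma$, and suppose that $K^{10}|\kappa\Gamma|\le cn$. Then, for every $F\in L^2(\PP^X;\KK)$, every $\sigma\ge0$ and every $Q=\sum_{\nu\in\Gamma_0}Q_\nu\phi_\nu$ with $Q_\nu\in\KK$,
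\[
\E\|\tilde F_\Gamma-F\|_{L^2}^2\le C\Big(\|F-Q\|_{L^2}^2+\frac{\sigma^2|\Gamma|}{n}+K^{11}\frac{|\Gamma|}{n}\sum_{\nu\in\Gamma_0}4^{-\alpha h(\nu)}\|Q_\nu\|^2+R\Big).
\]
\end{thm}

Compared with \eqref{EqOracle}, there are two changes. The approximation takes place in $V_{\Gamma_0}$ rather than $V_\Gamma$, and there is a third term. Up to the power of $K$ and the factor $\|Q\|_\otimes^2$, this term is never larger than the variance under unit noise. It is much smaller if most of $Q$ lies deep inside $\Gamma$. We have not tried to optimise the powers of $K$.

\begin{proof}
Propositions \ref{PropBias} and \ref{PropStable} extend to $\KK$-valued polynomials: apply them to each coordinate in an orthonormal basis of $\KK$ and add the squares. Since $\pi_M$ is a contraction with values in a ball of radius $M$, Lemma \ref{LemEvent} gives
\begin{align*}
\E\|\tilde F_\Gamma-F\|_{L^2}^2&\le2\E\|\pi_M\circ\hat F_\Gamma-\pi_M\circ F\|_{L^2}^2+2\|\pi_M\circ F-F\|_{L^2}^2\\
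&\le2\E\one_{\mathcal E}\|\hat F_\Gamma-F\|_G^2+CR .
\end{align*}
Let $\hat\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(q(X_i))_{i\le n}:q\in\hat V_\Gamma\}$, acting coordinatewise on $\KK^n$, and let $\boldsymbol\epsilon=(\epsilon_i)_{i\le n}$. On the sample, $\hat F_\Gamma-\hat Q=\hat\Pi(F-\hat Q)+\hat\Pi\boldsymbol\epsilon$. So on $\mathcal E$, Proposition \ref{PropStable} gives
\begin{align*}
\|\hat F_\Gamma-F\|_G&\le5\|\hat F_\Gamma-\hat Q\|_n+\|\hat Q-F\|_G\\
&\le5\|\hat\Pi\boldsymbol\epsilon\|_n+5\|F-Q\|_n+\|F-Q\|_{L^2}+5\|Q-\hat Q\|_n+\|Q-\hat Q\|_G .
\end{align*}
The projection $\hat\Pi$ depends only on the design and has rank at most $|\Gamma|$. Hence $\E\|\hat\Pi\boldsymbol\epsilon\|_n^2\le\sigma^2|\Gamma|/n$. Moreover, $\E\|F-Q\|_n^2=\|F-Q\|_{L^2}^2$. The last two terms are bounded by Proposition \ref{PropBias}.
\end{proof}

\section{Applications}
\subsection{Bounds for the admissible constant}
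We consider two standard designs. In the \emph{uniform design}, the $\xi_j$ are independent and uniform on $[-\sqrt3,\sqrt3]$. In the \emph{Gaussian design}, they are independent and standard normal. Both satisfy Assumption \ref{AssSG}. In both, the $\phi_\nu$ form an orthonormal basis of $L^2(\PP^X)$, and we write $F_\nu=\E F(X)\phi_\nu(X)$. Let
\[
\tau(\nu)=\prod_j(m_j(\nu)+1)\le2^{\deg\nu}.
\]
The next lemma is proved in Appendix \ref{AppK}.

\begin{lemma}\label{LemK}
Let $\Lambda$ be hierarchical with $k=\deg\Lambda\ge1$. In the uniform design, $K=\max(\log n,\max_{\nu\in\Lambda}\tau(\nu)^2)$ is admissible. In the Gaussian design, $K=(2e^{2A+4}k^{-1}\log n)^k$ is admissible, provided that $4k\le\log n$.
\end{lemma}

\subsection{Arbitrary regression functions}
\begin{corollary}\label{CorAllF}
Consider the uniform or the Gaussian design under Assumption \ref{AssEV}, and fix $\gamma>0$. Let $\Lambda=\Lambda_n\neq\{\emptyset\}$ be hierarchical with $|\Lambda|\le n^{1-\gamma}$ and $\deg\Lambda=o(\log n)$. Then, for large $n$ and uniformly in $F$ and $\sigma$,
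\[
\E\|\tilde F_{\kappa\Lambda}-F\|_{L^2}^2\le C\sum_{\nu\notin\Lambda}\|F_\nu\|^2+n^{o(1)}\big(\sigma^2+\|F\|_{L^2}^2\big)\frac{|\Lambda|}{n}+CR .
\]
If $\deg\Lambda$ is bounded, then $n^{o(1)}$ can be replaced by a power of $\log n$.
\end{corollary}

\begin{proof}
The map $\mu\mapsto(\lceil\mu_i/\kappa\rceil)_i$ sends $\kappa\Lambda$ into $\Lambda$, and its fibres have at most $\kappa^{\deg\Lambda}$ elements. Hence $\Gamma=\kappa\Lambda$ satisfies $|\kappa\Gamma|\le\kappa^{2\deg\Lambda}|\Lambda|$. Dilation preserves the degree. So by Lemma \ref{LemK}, we can take $K=n^{o(1)}$, and $K$ is at most a power of $\log n$ if the degree is bounded. Now apply Theorem \ref{ThmMain} with $Q=\sum_{\nu\in\Lambda}F_\nu\phi_\nu$.
\end{proof}

\subsection{Holomorphic operators}
We define one class $\mathcal C$ of regression functions for each design.

(U) In the uniform design, let $a>1$ and $\eta>0$. Write $F=g(y)$ with $y_j=\xi_j/\sqrt3\in[-1,1]$. Let $\mathcal O_\rho\subset\mathbb C$ be the open ellipse with foci $\pm1$ and sum of semi-axes $\rho$. We say that $F\in\mathcal C$ if the following holds. For every finite $S\subset\mathbb N$, all $\rho_j>1$ with $\sum_{j\in S}(\rho_j-1)j^{-a}\le\eta$, and all fixed $(y_j)_{j\notin S}$, the function $g$ extends holomorphically to $\prod_{j\in S}\mathcal O_{\rho_j}$ with norm at most $1$. This is the $(b,\varepsilon)$-holomorphy of \cite{CCS15} with $b_j=j^{-a}$.

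(G) In the Gaussian design, let $a>1/2$ and $L>0$. We say that $F\in\mathcal C$ if $\E\|F(X)\|^4\le1$ and
\[
\|F_\nu\|\le\prod_j\frac{(Lj^{-a})^{m_j(\nu)}}{\sqrt{m_j(\nu)!}}\qquad\text{for all }\nu .
\]
By Gaussian integration by parts, the second condition holds if $F=g(\xi)$ has square-integrable derivatives with $\|\E\,\partial_{j_1}\cdots\partial_{j_k}g\|\le\prod_iLj_i^{-a}$.

We use weighted hyperbolic crosses as index sets. Put
\[
w_B(\nu)=\prod_i\Big(1+\frac{\nu_i}{B}\Big),\qquad B_n=\frac{\log n}{\log\log n}.
\]
In case (U), let $\Gamma=\{\nu:w_{B_n}(\nu)\le N\}$ and $M=1$. In case (G), impose in addition $\deg\nu\le\log n/\sqrt{\log\log n}$, and let $M=n^a$. Both sets are hierarchical.

\begin{thm}\label{ThmHol}
Consider (U) or (G) under Assumption \ref{AssEV}, with $a\le\alpha+1/2$. Let $\sigma\in[0,1]$, $\gamma\in(0,1)$ and
\[
N=\min\big(n^{1-\gamma},(n/\sigma^2)^{1/(2a)}\big),\qquad\psi_n=(\sigma^2/n)^{(2a-1)/(2a)}+n^{-(2a-1)} .
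\]
There is an $n_0$, depending only on $C_{ev}$, $\alpha$, $a$, $\gamma$ and $\eta$ or $L$, such that for $n\ge n_0$,
\[
\sup_{F\in\mathcal C}\E\|\tilde F_\Gamma-F\|_{L^2}^2\le n^{2a\gamma}\psi_n .
\]
Conversely, let $\epsilon=\sigma Zv$, where $v\in\KK$ is a unit vector and $Z$ is standard normal and independent of $X$. Then every estimator $\check F$, which may depend on the law of $X$ and on $(u_j)$, satisfies
\[
\sup_{F\in\mathcal C}\E\|\check F-F\|_{L^2}^2\ge c\psi_n
\]
with $c>0$ depending only on $a$ and $\eta$ or $L$.
\end{thm}

In case (U) with $\sigma=0$, the estimator uses none of $a$, $\eta$, $\alpha$ and $C_{ev}$. The lower bound is of a familiar type, cf.\ \cite{ADM24,HWZ26}, and we include a short proof in Appendix \ref{AppLower}. The upper bound needs the following estimates, proved in Appendix \ref{AppCross}.

\begin{lemma}\label{LemCross}
(a) For $p>1$, integers $t\ge1$ and $B>0$, we have $\sum_\nu\tau(\nu)^tw_B(\nu)^{-p}\le e^{C_{p,t}B}$.

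(b) Let $0<r<2a-1$. There are numbers $k_n$, equal to $\log n/\sqrt{\log\log n}$ in case (G), such that for large $n$ and uniformly in $F\in\mathcal C$,
\[
\sum_{\deg\nu\le k_n}w_{B_n/\kappa}(\nu)^r\|F_\nu\|^2\le n^{o(1)},\qquad\sum_{\deg\nu>k_n}\|F_\nu\|^2\le n^{-2a}.
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem \ref{ThmHol}]
Take $A=4a$, so that $R\le2n^{-2a}$. We have $\kappa\Gamma\subseteq\{\nu:w_{\kappa B_n}(\nu)\le N\}$ and $B_n=o(\log n)$. Lemma \ref{LemCross}(a) therefore gives
\[
\sum_{\nu\in\kappa\Gamma}\tau(\nu)^t\le N^pn^{o(1)}\qquad\text{for all fixed }p>1\text{ and }t\ge1 .
\]
Since $N\le n$, it follows that $|\kappa\Gamma|\le Nn^{o(1)}$ and $\max_{\nu\in\kappa\Gamma}\tau(\nu)=n^{o(1)}$. By Lemma \ref{LemK}, some $K=n^{o(1)}$ is admissible for $\kappa\Gamma$ in both cases. As $N\le n^{1-\gamma}$, Theorem \ref{ThmMain} applies for large $n$.

Fix $r>0$ with $2a-1-\gamma/2\le r<2a-1$, and write $w=w_{B_n/\kappa}$. Let $Q$ be the sum of the $F_\nu\phi_\nu$ over all $\nu$ with $\deg\nu\le k_n$ and $w(\nu)\le N$. Since
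\[
1+\kappa2^lj/B_n\le2^l(1+\kappa j/B_n),
\]
such a $\nu$ belongs to $\Gamma_s$ whenever $2^sw(\nu)\le N$. Thus $\nu\in\Gamma_0$ and $2^{-h(\nu)}\le2w(\nu)/N$. Because $r\le2\alpha$, we get $4^{-\alpha h(\nu)}\le(2w(\nu)/N)^r$. By Lemma \ref{LemCross}(b),
\[
\|F-Q\|_{L^2}^2+\sum_\nu4^{-\alpha h(\nu)}\|Q_\nu\|^2\le n^{o(1)}N^{-r}+n^{-2a}.
\]
Theorem \ref{ThmMain} now bounds the risk by $n^{o(1)}(N^{-r}+\sigma^2N/n)$. It remains to note that $\sigma^2N/n\le\psi_n$ and $N^{-r}\le n^{\gamma/2}N^{-(2a-1)}\le n^{2a\gamma-\gamma/2}\psi_n$.
\end{proof}

For fixed $\sigma>0$, the restriction $a\le\alpha+1/2$ can be dropped, because the third term in Theorem \ref{ThmMain} is at most $n^{o(1)}N/n$ in any case. For $\sigma=0$ and larger $a$, the inclusion of the classes gives the rate $n^{-2\alpha}$ up to an arbitrarily small power of $n$. We do not prove that this is optimal. Gaussian designs with polynomial degree of order $\log n$ or more are also not covered.

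\subsection{An elliptic equation}
Let $\Omega$ be a bounded Lipschitz domain, $\HH=L^2(\Omega)$ and $\KK=H_0^1(\Omega)$. Fix $f\in H^{-1}(\Omega)$ and $\bar x\in L^\infty(\Omega)$, and let $F(x)\in\KK$ be the solution $v$ of
\[
-\operatorname{div}((\bar x+x)\nabla v)=f .
\]
Consider the uniform design with $\lambda_j\asymp j^{-\alpha}$, $\alpha>2$, and with unknown, uniformly bounded eigenfunctions $u_j$. Suppose that $\bar x-\sum_j\sqrt{3\lambda_j}|u_j|\ge c_0>0$ on $\Omega$.

The solution is a bounded holomorphic function of the coefficient, on the set of complex $L^\infty$ coefficients whose real part has essential infimum above $c_0/2$, see \cite{CDS11}. Every point of $\mathcal O_\rho$ lies within distance $\rho-1$ of $[-1,1]$. So a multiple of $F$ belongs to the class in (U), with $a=\alpha/2$ and $\eta$ small. Theorem \ref{ThmHol} shows that $n$ exact solutions for random coefficients give
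\[
\E\|\tilde F_\Gamma-F\|_{L^2}^2=O\big(n^{-(\alpha-1)+\alpha\gamma}\big)
\]
for any fixed $\gamma\in(0,1)$, with $M$ a bound for $\|F\|$. Up to the factor $n^{\alpha\gamma}$, this is the order of $\sum_{j>n}\lambda_j$, the error of merely reconstructing $X$ from its first $n$ population components.

\appendix
\section{Additional proofs}
\subsection{Proof of Lemma \ref{LemEvent}}\label{AppEvent}
Let $m=|\kappa\Gamma|\le n$. By Assumption \ref{AssEV}, $\sum_j\lambda_j/(\lambda_j+\lambda_d)\le Cd$. By the triangle inequality, the random variable $\|\Sigma_d^{-1/2}X\|^2=\sum_j\lambda_j\xi_j^2/(\lambda_j+\lambda_d)$ has $\psi_1$ norm at most $Cd$. Together with (K2) and $K\ge\log n$, this gives, for large $n$,
\[
\PP(X\notin G)\le2De^{-K^2/C}+mn^{-A-2}\le2n^{-A-1}.
\]
Hence (E2) fails with probability at most $2n^{-A}$.

For (E1), we use the following form of \cite[Theorem 9]{KL17}. Suppose that a centered random vector satisfies the sub-Gaussian bound in Assumption \ref{AssSG} and has covariance $S$ with $\|S\|_\infty\le1$. If $t\ge1$ and $\tr S+t\le n$, then its sample covariance satisfies $\|\hat S-S\|_\infty\le C\sqrt{(\tr S+t)/n}$ with probability at least $1-e^{-t}$. We apply this to $\Sigma_d^{-1/2}X$, with $t$ a small multiple of $K^2$. Since $K$ is large, the bound is at most $\delta_d$. So (E1) fails with probability at most $De^{-K^2/C}\le n^{-A}$.

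For (E3), we use the matrix Chernoff inequality \cite[Theorem 1.1]{T12}. Consider a sum of independent positive semi-definite $m\times m$ matrices of norm at most $\rho$, whose expectation is at least $\mu I$. The sum is at least $\mu I/2$ with probability at least $1-me^{-\mu/(8\rho)}$. By (K3), every $Q\in V_{\kappa\Gamma}$ with $\|Q\|_{L^2}=1$ satisfies $Q^2\le K^2\sum_{\nu\in\kappa\Gamma}\phi_\nu^2$. Hence $Q^2\le K^4m$ on $G$. Moreover, by (K2) and \eqref{EqSize},
\[
\E Q(X)^2\one(X\notin G)\le K^2m\big(n^{-A-2}+K^2\PP(X\notin G)\big)\le1/2 .
\]
We apply the inequality to the quadratic forms $Q\mapsto Q(X_i)^2\one(X_i\in G)$, with $\rho=K^4m$ and $\mu=n/2$. It follows that (E3) fails with probability at most $me^{-n/(16K^4m)}\le ne^{-K^6}\le n^{-A}$. \qed

\subsection{Proof of Lemma \ref{LemK}}\label{AppK}
Condition (K3) holds by independence. In the uniform design, the $p_{j,r}=p_r$ are rescaled Legendre polynomials. They satisfy $p_r^2\le2r+1$ on the support, so $\Phi_\nu\le\tau(\nu)$ almost surely, and (K2) follows. The Legendre differentiation formula gives $|\E p_m'(\xi_j)p_r(\xi_j)|\le\sqrt{(2m+1)(2r+1)}$. Hence differentiation has Hilbert-Schmidt norm at most $(k+1)^2$ on the polynomials of degree at most $k$. As $\deg\nu+1\le\tau(\nu)$, this proves (K1).

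In the Gaussian design, $p_r'=\sqrt r\,p_{r-1}$, so differentiation has norm $\sqrt k$. The stated $K$ is at least $\log n\ge k$, which gives (K1). Let $p=k^{-1}\log n\ge4$. By hypercontractivity, $\|\phi_\mu\|_{L^p}\le p^{k/2}$ for $\deg\mu\le k$, and thus $\|\Phi_\nu\|_{L^p}\le(2p)^{k/2}$. Therefore
\[
\E\Phi_\nu^2\one(\Phi_\nu>K)\le K^{2-p}\,\E\Phi_\nu^p\le\big((2p)^k/K\big)^{p/2}=n^{-A-2}.
\]
This is (K2). \qed

\subsection{Proof of Lemma \ref{LemCross}}\label{AppCross}
\begin{proof}[Proof of (a)]
By convexity, $(1+1/i)^t\le1+(2^t-1)/i$ for $i\ge1$. Multiplying over $i\le m$ gives $(m+1)^t\le\binom{m+2^t-1}{m}$. Hence $\sum_m(m+1)^tx^m\le(1-x)^{-2^t}$ for $0\le x<1$. The sum in (a) factorises over $j$, so its logarithm is at most
\[
-2^t\sum_{j\ge1}\log\big(1-(1+j/B)^{-p}\big)\le-2^tB\int_0^\infty\log\big(1-(1+x)^{-p}\big)\,dx .
\]
The integral is finite because $p>1$.
\end{proof}

\begin{proof}[Proof of (b)]
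Here constants may depend on $a$, $r$, $\eta$ and $L$. In case (G),
\[
\sum_\nu w_{B_n/\kappa}(\nu)^r\|F_\nu\|^2\le\exp\Big(L^2\sum_jj^{-2a}(1+\kappa j/B_n)^r\Big)\le C,
\]
and $\sum_{\deg\nu=k}\|F_\nu\|^2\le C^k/k!$ by the multinomial theorem. The claim follows since $k_n\log k_n/\log n\to\infty$.

In case (U), we bound the coefficients in the manner of \cite{CCS15}. Let $\deg\nu=k\ge1$, and let $S$ be the set of entries of $\nu$. With $\eta_0=\eta/(2\sum_jj^{-a})$, put
\[
\rho_j=1+\max\big(\eta_0,\eta j^a/(2k)\big),\qquad j\in S.
\]
Then $\sum_{j\in S}(\rho_j-1)j^{-a}\le\eta$. By Cauchy's estimate, the tensor Chebyshev coefficient of order $(l_j)_{j\in S}$ of $g$ has norm at most $\prod_{j\in S}2\rho_j^{-l_j}$. The Chebyshev polynomial of degree $l$ is bounded by $1$, and it is orthogonal to the $m$th Legendre polynomial if $l<m$. Consequently,
\[
\|F_\nu\|\le\prod_{j\in S}\frac{2\rho_j^{-m_j(\nu)}}{1-1/\rho_j}\le\tau(\nu)^t\prod_i\rho_{\nu_i}^{-1},
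\]
where $t$ is an integer with $2^t\ge2(1+\eta_0)/\eta_0$.

Let $\theta=(1+\eta_0)^{-1/2}$ and $H_k=C_1k^{1/a}$. We claim that $\rho_j\ge\theta^{-1}(1+j/H_k)^a$ if $C_1$ is large enough. Define $c_1$ by $(1+c_1)^a=1/\theta$. For $j\le c_1H_k$, the right-hand side is at most $1+\eta_0$. For $j>c_1H_k$, it is at most $\theta^{-1}(1+1/c_1)^aj^a/(C_1^ak)\le\eta j^a/(2k)$. This proves the claim, and so
\[
\|F_\nu\|\le\tau(\nu)^t\,\theta^k\,w_{H_k}(\nu)^{-a}.
\]
Put $k_n=(B_n/(\kappa C_1))^a$. For $k\le k_n$, we have $w_{H_k}\ge w_{B_n/\kappa}$. Part (a), with $p=2a-r>1$, then bounds the first sum in (b) by $e^{CB_n}=n^{o(1)}$. For $k>k_n$, part (a) gives $\sum_{\deg\nu=k}\|F_\nu\|^2\le\theta^{2k}e^{Ck^{1/a}}$. Since $a>1$, we have $k^{1/a}=o(k)$ and $k_n/\log n\to\infty$. The second bound in (b) follows.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{ThmHol}}\label{AppLower}
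Let $d\ge1$ and $t=c_0d^{-a}$. For $c_0$ small, depending on $a$ and $\eta$ or $L$, both classes contain the linear functions $F_\theta=\sum_{j\le d}\theta_j\xi_jv$ with $\theta\in[-t,t]^d$. Projecting an estimator onto their span reduces the problem to estimating $\theta$ in squared Euclidean norm.

If $\sigma>0$, take $d=\lceil(n/\sigma^2)^{1/(2a)}\rceil$. Neighbouring vertices of the cube then have Kullback-Leibler divergence $2nt^2/\sigma^2\le2c_0^2$. Assouad's lemma gives the lower bound $cdt^2\ge c(\sigma^2/n)^{(2a-1)/(2a)}$.

For arbitrary $\sigma\ge0$, take $d=2n$ and let $\theta$ be uniform on the cube. Given the design, the law of the responses depends on $\theta$ only through $P\theta$, for some orthogonal projection $P$ of rank $n$. So the conditional Bayes risk is at least $V=\E\|\theta-\E(\theta|P\theta)\|^2$. The chain rule for differential entropy and the maximum entropy property of the normal law give
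\[
2n\log(2t)\le\frac n2\log\frac{2\pi et^2}{3}+\frac n2\log\frac{2\pi eV}{n}.
\]
Hence $V\ge cnt^2\ge cn^{-(2a-1)}$. The two bounds together prove the claim. \qed

\end{document}
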